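# A Sharp Threshold for the Number of Inputs that Support the Capacity of a Random Dirichlet Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper counts the input values used by the capacity-achieving distribution of a random discrete memoryless channel (DMC). The $K$ rows of the channel law are independent symmetric Dirichlet distributions on $m$ outputs, the Dirichlet parameter $\alpha$ is fixed, and $m\to\infty$. The classical upper bound on the count is $m$. We find a sharp threshold at $\ln K_c=\frac12\alpha^2\tau^2m/\ln^2m$, where $\tau$ is an explicit function of $\alpha$. Fix $\epsilon>0$. If $K/\sqrt m\to\infty$ and $\ln K\le(1-\epsilon)\ln K_c$, the count is asymptotic in probability to $\sqrt{2m\ln(K/\sqrt m)}/(\alpha\tau)$, which is below $m/\ln m$. If $\ln K\ge(1+\epsilon)\ln K_c$, it is asymptotic to $m$. In the first regime we also obtain the distribution of the optimal weights, the number of nearly active inputs, and the second term of the capacity. For square channels, in the limit of many probes, probing only the support reduces the cost of estimating capacity by a factor of order $\sqrt{m/\ln m}$, where the rule $K/m$ predicts no gain.**

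## I. Introduction

A sender who probes an unknown channel can save effort by abandoning the input values that an optimal code would never use. The saving depends on how many values remain. This paper computes that number for large random DMCs.

Suppose Alice probes a DMC with $K=|\mathcal X|$ inputs and $m=|\mathcal Y|$ outputs while Bob records what arrives. In the strategy of Tope and Morris [1], they discard inputs as their estimates improve, aiming to end with the support $\mathcal X^*$ of the capacity-achieving input probability mass function (*pmf*). Some optimal input always uses at most $m$ values [2, Sec. 4.5]. The experiments in [1] use Dirichlet rows with $m=4$, and that paper takes $m$ as the typical count when $K\ge m$. This puts the saving at about $K/m$. We ask whether the count is still typical when $m$ is large.

Let the rows $\mathbf w_x$ of the channel law be independent, with density proportional to $\prod_y w_y^{\alpha-1}$ on the simplex. An input *pmf* $\mathbf u$ produces the output *pmf* $\mathbf v=\sum_xu_x\mathbf w_x$ and the mutual information $I(\mathbf u)$, whose maximum is the capacity $C$. Information is measured in nats. We fix $\alpha>0$ and let $m\to\infty$ with $K=K(m)$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. With $\psi$ the digamma function, define

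$$\mu\triangleq\psi(\alpha+1)-\ln\alpha,\qquad \tau^2\triangleq\frac{(\alpha+1)\psi'(\alpha+1)-1}{\alpha},\qquad \ln K_c\triangleq\frac{\alpha^2\tau^2}{2}\,\frac{m}{\ln^2m}.\tag{1}$$

We prove that, for every fixed $\epsilon>0$,

$$|\mathcal X^*|\sim\begin{cases}\dfrac1{\alpha\tau}\sqrt{2m\ln(K/\sqrt m)}&\text{if }K/\sqrt m\to\infty\text{ and }\ln K\le(1-\epsilon)\ln K_c,\\[2mm] m&\text{if }\ln K\ge(1+\epsilon)\ln K_c.\end{cases}\tag{2}$$

When $\ln K=\beta\ln K_c$ with fixed $0<\beta<1$, the first line is asymptotic to $\sqrt\beta\,m/\ln m$ for every $\alpha$. The count therefore jumps by a factor of $\ln m$ at the threshold.

The jump reflects a change in the rows of lowest entropy. Below the threshold, these rows are spread out and their deviations from uniform are nearly orthogonal, so a few of them mix to an almost uniform output. Above it, each has a single large entry, and almost every output needs a row of its own.

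The closest earlier result is that of Sutter, Sutter, and Lygeros [3]. For a class of random channels that includes ours, with $K/m$ tending to a positive constant, they find the limiting capacity (here $\mu$) and show that the uniform input attains it asymptotically. Their analysis does not describe the exact optimizer. Egger et al. [4] bound the capacity lost by restricting the inputs of a given channel. Capacity is the radius of a smallest enclosing divergence ball, and Henze and Klatt [5] study the support of the Euclidean analogue in fixed dimension. Support counts for other random optimization problems appear in [6], [7], and, like [6], we exploit a nearly diagonal Gram matrix. Our tail estimate follows the tilting method of Bahadur and Ranga Rao [8]. The passage from many small deviations to one large entry is a known phenomenon for heavy-tailed sums [9] and for constrained points of a simplex [10].

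This paper: (1) locates that passage for the entropy of a Dirichlet row, (2) determines the support size on both sides of it, and (3) computes the resulting gain from selective probing. To our knowledge, neither line of Eq. 2 was known.

Section II bounds the tail of a single row. Sections III and IV treat the two regimes. Section V applies the results to channel sampling, and Section VI lists what remains open.

## II. Tail Bounds for a Random Row

Put $L\triangleq\ln m$. The letters $c$ and $c'$ denote positive constants that may change from line to line. They depend only on $\alpha$ and $\epsilon$, and in Section IV also on $\delta$ and $\gamma$. All estimates are for sufficiently large $m$.

Let $\langle f\rangle$ be the average of the entries of $f\in\mathbb R^m$. Products and functions of vectors act entrywise. For a row $\mathbf w$, write $z\triangleq m\mathbf w$ and $d\triangleq\langle z\ln z\rangle=L-H(\mathbf w)$. With $q\triangleq m\mathbf v$,

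$$I(\mathbf u)=\sum_xu_xd_x-\langle q\ln q\rangle,\qquad D(\mathbf w_x\|\mathbf v)=d_x-\langle z_x\ln q\rangle.\tag{3}$$

An input is optimal exactly when $D(\mathbf w_x\|\mathbf v)\le I(\mathbf u)$ for all $x$, with equality where $u_x>0$. The optimal output $\mathbf v^*$ is unique [2, Sec. 4.5].

Almost surely the optimal input $\mathbf u^*$ is unique too, and $|\mathcal X^*|\le m$. Indeed, if $m+1$ rows satisfied $D(\mathbf w_x\|\mathbf v^*)=C$, the vectors $(\mathbf w_x,H(\mathbf w_x))\in\mathbb R^{m+1}$ would be linearly dependent. Their determinant is analytic, and it is nonzero near $m$ distinct vertices and one interior point. It therefore vanishes with probability zero. Any $m$ or fewer rows are almost surely linearly independent, so $\mathbf v^*$ determines $\mathbf u^*$.

The *shape* of a row is the multiset of its entries. Given all shapes, the rows are independent uniformly random permutations.

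We use three standard facts.

- **Berry–Esseen** [12]. Take $m$ i.i.d. planar vectors with bounded third moments and uniformly nonsingular covariance. On convex sets, the law of their sum differs from the matching Gaussian law by $O(m^{-1/2})$.
- **Hoeffding** [13]. A sum of independent variables with ranges $r_i$ exceeds its mean by $\Delta$ with probability at most $\exp(-2\Delta^2/\sum r_i^2)$. The same holds for draws without replacement, with $r_i$ the range of the population.
- **Negative association** [14]. For a uniformly permuted vector, $\mathbb E\prod_yf_y(\xi_y)\le\prod_y\mathbb Ef_y(\xi_y)$ if the $f_y$ are nonnegative and all nondecreasing or all nonincreasing.

We also need the following special case of a theorem of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann.

**Theorem II.1** *Gram Matrix Bound ([11], Thm. 3.3 of the arXiv version).* *Let $X_1,\dots,X_M\in\mathbb R^m$, $M\le m$, be independent and centered. Suppose $\mathbb E\exp(|b\cdot X_i|/B)\le2$ for every unit vector $b$, and $|\,\|X_i\|_2^2/m-1|<\delta<1$. With probability at least $1-ce^{-c'\sqrt M}$, the matrix $(X_i\cdot X_j/m)$ is within*

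$$c(B+2)^2\sqrt{M/m}\,\ln\big(e\sqrt{m/M}\big)+\delta$$

*of the identity in operator norm. Here $c,c'$ are absolute.*

Let $G,G_1,\dots,G_m$ be i.i.d. with density $\pi(g)\propto g^{\alpha-1}e^{-\alpha g}$, and let $\bar G$ be the average of the $G_y$. We may take $z_y=G_y/\bar G$, and then $z$ is independent of $\bar G$. The Gamma moments are

$$\mathbb EG=1,\quad \operatorname{Var}G=1/\alpha,\quad \mathbb E[G\ln G]=\mu,\quad \mathbb E[G\ln^2G]=\mu^2+\psi'(\alpha+1).$$

Define $\phi_t(g)\triangleq g\ln g-(1+t)g+1$. Direct computation shows that $\phi_\mu(G)$ has mean zero and variance $\tau^2$, and is uncorrelated with $G$. Also,

$$T\triangleq\sum_y\phi_t(G_y)=m\bar G\,(d-t)+m(\bar G\ln\bar G-\bar G+1).\tag{4}$$

On the event $J\triangleq\{|\bar G-1|\le m^{-1/2}\}$, the last term lies in $[0,1]$. The probability of $J$ has a positive limit. Write $\Psi(t)\triangleq\mathbb P\{d>t\}$.

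**Theorem II.2** *Tail of a Row.* *Fix $\epsilon\in(0,1)$. Let $t=t(m)$ satisfy*

$$\zeta\triangleq\sqrt m\,(t-\mu)/\tau\to\infty,\qquad t-\mu\le(1-\epsilon)\alpha\tau^2/L.$$

*There is a $\lambda\sim(t-\mu)/\tau^2$ such that, with $\theta\triangleq m\lambda$ and $\omega\triangleq\theta(d-t)$, the following hold.*

*(a) $\ln\Psi(t)\sim-\zeta^2/2$. The ratio $\Psi(t+a/\theta)/\Psi(t)$ tends to $e^{-a}$ for each fixed real $a$, and is at most $ce^{-a/2}$ for all $a\ge0$.*

*(b) There is a law $\tilde{\mathbb P}$ under which the $G_y$ are i.i.d., with a density that tends pointwise to $\pi$ and is at most $cg^{\alpha-1}e^{-\epsilon\alpha g/3}$, such that every event $E$ determined by $z$ satisfies*

$$\mathbb P(E)\le\sqrt m\,\Psi(t)\,\tilde{\mathbb E}\big[e^{-\bar G\omega};E\cap J\big].\tag{5}$$

*Proof.* For $0\le\lambda\le(1-\epsilon/2)\alpha/L$, define the density

$$\tilde\pi(g)\triangleq\pi(g)e^{\lambda\phi_t(g)-\Lambda(\lambda)}\,1\{g\le2m\},$$

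where $\Lambda$ normalizes it. On its support, $\lambda\phi_t(g)\le(1-\epsilon/3)\alpha g+1$. This gives the domination and convergence in (b), uniformly in $\lambda$. In particular, $\Lambda''\to\tau^2$ uniformly.

Since $\Lambda(0)=O(e^{-c'm})$ and $\Lambda'(0)=\mu-t+O(e^{-c'm})$, the derivative $\Lambda'$ has a zero $\lambda\sim(t-\mu)/\tau^2$. Fix this $\lambda$. Then $\tilde{\mathbb E}\phi_t(G)=0$ and $m\Lambda\sim-\zeta^2/2$.

Integrate the derivative of $g\tilde\pi(g)$ and use $g\phi_t'(g)=\phi_t(g)+g-1$ to obtain

$$(\alpha-\lambda)(1-\tilde{\mathbb E}G)+\lambda\tilde{\mathbb E}\phi_t(G)=2m\,\tilde\pi(2m).$$

Hence $\tilde{\mathbb E}G=1+O(e^{-c'm})$.

On $J$ every $G_y$ is at most $2m$. Independence of $z$ and $\bar G$ therefore gives

$$\mathbb P(E)\,\mathbb P(J)=e^{m\Lambda}\,\tilde{\mathbb E}\big[e^{-\lambda T};E\cap J\big].\tag{6}$$

Apply the Berry–Esseen bound to $(\phi_t(G_y),G_y)$, whose covariance tends to $\operatorname{diag}(\tau^2,1/\alpha)$. Because $\lambda\to0$ and $\lambda\sqrt m\to\infty$, for fixed $a<b$ we get

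$$\tilde{\mathbb P}\big(\{a<\lambda T\le b\}\cap J\big)\sim\frac{(b-a)\,\mathbb P(J)}{\tau\lambda\sqrt{2\pi m}}.$$

Also, every unit interval contains $\lambda T$ with probability at most $c/(\lambda\sqrt m)$. By Eq. 4, $\bar G\omega\le\lambda T\le\bar G\omega+\lambda$ on $J$. Taking $E=\{\omega>a\}$ in Eq. 6 yields

$$\Psi(t+a/\theta)\sim\frac{e^{m\Lambda}e^{-a}}{\tau\lambda\sqrt{2\pi m}}$$

for fixed $a$. For all $a\ge0$, the event $E\cap J$ implies $\lambda T>a/2$, and summing over unit intervals gives the uniform bound. This proves (a). Finally, $e^{m\Lambda}/\mathbb P(J)\le c\lambda\sqrt m\,\Psi(t)\le\sqrt m\,\Psi(t)$, so Eq. 6 implies Eq. 5. □

## III. The Support Below the Threshold

**Theorem III.1** *Sparse Support.* *Fix $\alpha>0$ and $\epsilon\in(0,1)$. Suppose $K/\sqrt m\to\infty$ and $\ln K\le(1-\epsilon)\ln K_c$, and put*

$$s\triangleq\frac1{\alpha\tau}\sqrt{2m\ln(K/\sqrt m)}.$$

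*For every fixed $a\ge0$:*

*(a) $|\{x:u^*_x>a/s\}|\sim se^{-a}$. In particular, $|\mathcal X^*|\sim s$.*

*(b) $\|\mathbf u^*\|_2^2\sim2/s$.*

*(c) $|\{x:D(\mathbf w_x\|\mathbf v^*)\ge C-a/(\alpha s)\}|\sim se^{a}$.*

*(d) $C-\mu\sim\tau\sqrt{2\ln(K/\sqrt m)/m}$.*

We solve the capacity problem on the rows of lowest entropy and then check that no other row competes. Note that $\sqrt m\ll s\le m/L$ and $s/K\to0$.

*Step 1: the entropy level.* Define $t$ by $K\,\mathbb E(d-t)_+=1/\alpha$. At any level to which Theorem II.2 applies, $\mathbb E(d-t)_+\sim\Psi(t)/\theta$, and so

$$\ln\big(K\,\mathbb E(d-t)_+\big)=\ln(K/\sqrt m)-(1+o(1))\zeta^2/2.$$

Test the levels $\zeta=(1\pm\delta)\sqrt{2\ln(K/\sqrt m)}$ for small fixed $\delta$. Both are admissible with $\epsilon/4$ in place of $\epsilon$. By monotonicity, our $t$ is admissible and has $\zeta\sim\sqrt{2\ln(K/\sqrt m)}$. Thus

$$\theta\sim\alpha s,\qquad K\Psi(t)\sim s.$$

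Theorem II.2(a) and Chebyshev's inequality give, for each fixed real $b$,

$$|\{x:\omega_x>b\}|\sim se^{-b},\qquad \sum_x(\omega_x-b)_+\sim se^{-b},\qquad\sum_x(\omega_x-b)_+^2\sim2se^{-b}.\tag{7}$$

Define the *pmf* $u^0_x\triangleq\alpha(d_x-t^0)_+$, with $t^0$ chosen to make the sum one. By Eq. 7, $\theta(t^0-t)\to0$ and $\|\mathbf u^0\|_2^2\sim2/s$.

Fix a constant $k>a+2$, to be chosen in Step 4, and let $\mathcal A\triangleq\{x:\omega_x>-k\}$. Its size is $M\sim e^ks=o(m)$, and w.h.p. it contains the support of $\mathbf u^0$. Constants written $c_k$ may depend on $k$.

*Step 2: the rows in $\mathcal A$ are nearly orthogonal.* Call a row *regular* if $\langle e^{c_0z}\rangle\le c$ and the averages $\langle z^2\rangle$, $\langle z\ln z\rangle$, $\langle z\ln^2z\rangle$ are within $\delta_m$ of the corresponding Gamma moments. Here $c_0>0$ is small and $\delta_m\to0$ sufficiently slowly.

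Under $\tilde{\mathbb P}$, the variables $e^{2c_0G}$, $G^2$, $G\ln G$, and $G\ln^2G$ have bounded 40th moments. Their sample averages are therefore within $m^{-1/4}$ of their means, except with probability $O(m^{-10})$. When this holds and $J$ occurs, the row is regular. By Eq. 5, the expected number of irregular rows in $\mathcal A$ is at most $c_ks\sqrt m\,m^{-10}\to0$.

Condition on the shapes, which determine $\mathcal A$ and $\mathbf u^0$, and suppose all rows in $\mathcal A$ are regular. Put $\xi_x\triangleq z_x-1$. Each coordinate of $\xi_x$ has mean zero, a bounded exponential moment, and absolute value at most $cL$.

For a vector $b$ with entries of one sign and $\|b\|_2\le c'$, negative association gives $\mathbb Ee^{b\cdot\xi_x}\le e^{c\|b\|_2^2}$. The Cauchy–Schwarz inequality extends this to mixed signs. So Theorem II.1 applies to the vectors $\sqrt\alpha\,\xi_x$. The matrix $\Gamma\triangleq(\langle\xi_x\xi_{x'}\rangle)_{x,x'\in\mathcal A}$ thus satisfies

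$$\|\Gamma-\alpha^{-1}\mathrm{Id}\|\to0.\tag{8}$$

For each $y$, the entries $\xi_{xy}$ are independent over $x$. Hoeffding's inequality and a union bound give, w.h.p.,

$$\max_y\sum_{x\in\mathcal A}\xi_{xy}^2\le\frac{3M}\alpha,\qquad\max_y\Big|\sum_xu_x^0\xi_{xy}\Big|\le s^{-1/4}.\tag{9}$$

*Step 3: the optimum on $\mathcal A$.* For a *pmf* $\mathbf u$ on $\mathcal A$, write $q=1+\eta$ with $\eta\triangleq\sum_xu_x\xi_x$. Define

$$e_x(\mathbf u)\triangleq\langle\xi_x\ln q\rangle-u_x/\alpha=\big((\Gamma-\alpha^{-1}\mathrm{Id})\mathbf u\big)_x+\langle\xi_x(\ln q-\eta)\rangle.$$

If $\|\eta\|_\infty\le1/2$, then $|\ln q-\eta|\le\eta^2$. Since $\langle\eta^2\rangle=\mathbf u^{\mathsf T}\Gamma\mathbf u$, Eq. 8 gives

$$\|e(\mathbf u)\|_2\le\big(o(1)+\|\Gamma\|\,\|\eta\|_\infty\big)\|\mathbf u\|_2.\tag{10}$$

In particular, $\|e(\mathbf u^0)\|_2=o(s^{-1/2})$ by Eq. 9.

As a function of $\mathbf u$ through $q=1+\eta$, the expression for $I$ in Eq. 3 has gradient $d_x-u_x/\alpha-e_x(\mathbf u)$ and Hessian $-(\langle\xi_x\xi_{x'}/q\rangle)$. On the ball $\|\mathbf u-\mathbf u^0\|_2\le s^{-1/2}$, Eq. 9 gives $q\le c_k$, so the Hessian is at most $-\Gamma/c_k$. Moreover, $d_x-u_x^0/\alpha\le t^0$, with equality on the support of $\mathbf u^0$. Every *pmf* in the ball therefore satisfies

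$$I(\mathbf u)-I(\mathbf u^0)\le\|e(\mathbf u^0)\|_2\|\mathbf u-\mathbf u^0\|_2-\|\mathbf u-\mathbf u^0\|_2^2/c_k.$$

From now on, let $\mathbf u$ maximize $I$ among *pmf*s on $\mathcal A$, with value $C_{\mathcal A}$. The last inequality and concavity imply $\|\mathbf u-\mathbf u^0\|_2=o(s^{-1/2})$. Eqs. 9 and 10 then give

$$\|\eta\|_\infty\to0,\qquad\|e(\mathbf u)\|_2=o(s^{-1/2}),\qquad\|\mathbf u\|_2^2\sim2/s.\tag{11}$$

Put $t'\triangleq C_{\mathcal A}+\langle\ln q\rangle$ and $r_x\triangleq d_x-t'-e_x(\mathbf u)$. By Eq. 3, $D(\mathbf w_x\|\mathbf v)-C_{\mathcal A}=r_x-u_x/\alpha$. The optimality conditions on $\mathcal A$ become

$$u_x=\alpha(r_x)_+,\qquad D(\mathbf w_x\|\mathbf v)-C_{\mathcal A}=\min(r_x,0).\tag{12}$$

We have $\sum_x|e_x|\le\sqrt M\|e\|_2\to0$. Summing Eq. 12 thus gives $\alpha\sum_{x\in\mathcal A}(d_x-t')_+\to1$, and Eq. 7 forces $\theta(t'-t)\to0$. Also $\sum_x(\theta e_x)^2=o(s)$, so $\theta r_x=\omega_x+o(1)$ for all but $o(s)$ members of $\mathcal A$.

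Eqs. 7, 11, and 12 now prove (a)–(c) for the channel restricted to $\mathcal A$. They also give (d), because $|\langle\ln q\rangle|\le\langle\eta^2\rangle=O(1/s)$ and $1/s=o(t-\mu)$.

*Step 4: the other rows.* It remains to show that w.h.p. no row outside $\mathcal A$ satisfies $D(\mathbf w_x\|\mathbf v)\ge C_{\mathcal A}-a/(\alpha s)$. That will give $\mathbf u=\mathbf u^*$ and complete the count in (c).

Condition now on $\mathcal A$ and its rows only. The other rows are independent, each conditioned on $\omega\le-k$, an event of probability tending to one. Put $f\triangleq\ln q-\langle\ln q\rangle$. By Eqs. 8 and 11,

$$\sum_yf_y=0,\qquad\|f\|_\infty\to0,\qquad\sum_yf_y^2\le cm/s\le c/\lambda,$$

with $c$ independent of $k$.

Since $D(\mathbf w\|\mathbf v)-C_{\mathcal A}=d-t'-\langle zf\rangle$, an offending row belongs to the event

$$E\triangleq\{\omega\le-k,\ \ \omega-\theta\langle zf\rangle\ge-a-1\}.$$

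Let $V\triangleq-\lambda\sum_yf_yG_y=-\theta\bar G\langle zf\rangle$. On $E\cap J$, we have $V\ge(k-a-1)/2$ and $-\bar G\omega\le V+2a+2$. Eq. 5 gives

$$\mathbb P(E)\le e^{2a+2}\sqrt m\,\Psi(t)\,m^{-(k-a-1)/2}\,\tilde{\mathbb E}e^{(L+1)V}.$$

Under $\tilde{\mathbb P}$, the variable $V$ is a sum of independent terms and has mean zero. As $\lambda L\le\alpha$ and $\|f\|_\infty\to0$, the exponential tail in Theorem II.2(b) yields

$$\ln\tilde{\mathbb E}e^{(L+1)V}\le cL^2\lambda^2\sum_yf_y^2\le cL.$$

Hence $K\,\mathbb P(E)\le e^{2a+2}m^{c-(k-a)/2}$, which tends to zero for a large enough constant $k$. □

## IV. The Support Above the Threshold

**Theorem IV.1** *Nearly Full Support.* *Fix $\alpha,\epsilon>0$. If $\ln K\ge(1+\epsilon)\ln K_c$, then $|\mathcal X^*|\sim m$. No upper bound on $K$ is required.*

We first describe a row conditioned on low entropy. Let $F(h)\triangleq\mathbb P\{H(\mathbf w)\le h\}$, and let $p\ge p_2$ be the two largest entries of $\mathbf w$. Write $H_b$ for the binary entropy.

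**Lemma IV.2** *A Single Peak.* *Fix $\delta>0$ and $0<\gamma\le\min\{1/30,\,2\delta/(\alpha\tau^2)\}$. Put $h_c\triangleq L-\mu-(\alpha\tau^2+\delta)/L$. For large $m$, uniformly in $0<h\le h_c$ and $0\le\rho\le m^{-1/2}$:*

*(a) $\mathbb P\{p<m^{-\gamma}\mid H\le h\}\le e^{-\sqrt m}$.*

*(b) $F((1-\rho)h)\le2^{\alpha+1}m(1-\rho)^{\alpha(m-1)}F(h)$.*

*(c) $\mathbb P\{p_2>m^{-1+4\gamma}\mid H\le h\}\le\exp(-c'm^{4\gamma}/L)$.*

*(d) $F((1-\rho)h)\ge(1-2\rho)^{\alpha m}F(h)/(4m)$.*

*Proof of (a).* The entry $w_1$ has the law $\mathrm{Beta}(\alpha,\alpha(m-1))$. It is independent of the normalized remainder $\mathbf w'$, which is Dirichlet on $m-1$ outputs, and

$$H(\mathbf w)=H_b(w_1)+(1-w_1)H(\mathbf w'),\qquad\mathbb P\{w_1\ge b\}\ge(1-b)^{\alpha m}/m.\tag{13}$$

The tail bound follows by comparison with $\mathrm{Beta}(1,\alpha(m-1))$ if $\alpha\ge1$. If $\alpha<1$, it follows from $w_1^{\alpha-1}\ge1$ in the density.

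It suffices to treat sequences $h=h(m)$ along which $(L-h)/L$ has a limit $\kappa\in[0,1]$.

Suppose first that $\kappa=0$. Write $h=L-\mu-a/L$, so that $\alpha\tau^2+\delta\le a=o(L^2)$. Fix $0<a'<\alpha\tau^2$ and $\delta'>0$. By Theorem II.2(a), the event $H(\mathbf w')\le A\triangleq L-\mu-a'/L$ has probability at least

$$\exp\Big(-\frac m{L^2}\Big(\frac{a'^2}{2\tau^2}+o(1)\Big)\Big).$$

Suppose also that $w_1\ge p_0\triangleq(1+\delta')(a-a')/L^2$. The function $H_b(b)+(1-b)A$ decreases for $b\ge p_0$, and $H_b(p_0)=o(p_0L)$. Hence $H(\mathbf w)\le A-(1-o(1))p_0L\le h$. Using Eq. 13, and then letting $a'\uparrow\alpha\tau^2$ and $\delta'\downarrow0$, we obtain

$$\ln F(h)\ge-\frac m{L^2}\Big(\alpha a-\frac{\alpha^2\tau^2}2+o(a)\Big).\tag{14}$$

Now consider $J\cap\{p<m^{-\gamma},\,H\le h\}$. On this event, every $G_y\le2m^{1-\gamma}$. Eq. 4 also gives $\sum_y\phi_\mu(G_y)\ge(1-m^{-1/2})ma/L$.

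Take $\lambda=(1+\gamma/2)\alpha/L$. Since $\lambda\ln(2m^{1-\gamma})\le(1-\gamma/3)\alpha$, the domination argument of Theorem II.2 gives

$$\ln\mathbb E\big[e^{\lambda\phi_\mu(G)};G\le2m^{1-\gamma}\big]\sim\lambda^2\tau^2/2.$$

Chernoff's bound and the independence of $J$ from the row imply

$$\ln\mathbb P\{p<m^{-\gamma},H\le h\}\le-\frac m{L^2}\Big(\big(1+\tfrac\gamma2\big)\alpha a-\big(1+\tfrac\gamma2\big)^2\frac{\alpha^2\tau^2}2+o(a)\Big).$$

The bracket exceeds the one in Eq. 14 by $\frac{\alpha\gamma}2\big(a-(1+\frac\gamma4)\alpha\tau^2\big)+o(a)$. This is at least $c'$ by the choice of $\gamma$. So the conditional probability is at most $e^{-c'm/L^2}$.

Suppose next that $\kappa>0$. Let $b$ be the total mass of the $j=\lfloor m/L^2\rfloor$ largest entries. All other entries have $z_y\le L^2$. If $p<m^{-\gamma}$, then $d\le b(1-\gamma)L+2\ln L$, so $H\le h$ forces $b\ge\kappa/(1-\gamma)-o(1)$. This is impossible if $\kappa>1-\gamma$.

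Otherwise, choose $\kappa<\kappa_1<\kappa_2<\kappa/(1-\gamma)$. The mass of any fixed $j$ entries has the law $\mathrm{Beta}(\alpha j,\alpha(m-j))$. A union bound and Stirling's formula give

$$\mathbb P\{b\ge\kappa_2\}\le e^{o(m)}(1-\kappa_2)^{\alpha m}.$$

On the other hand, $w_1\ge\kappa_1$ implies $H\le\ln2+(1-\kappa_1)L\le h$. Thus $F(h)\ge(1-\kappa_1)^{\alpha m}/m$, and the conditional probability is at most $e^{-c'm}$.

*Proof of (b).* Let $R_r\mathbf w\triangleq r\mathbf w+(1-r)\mathbf 1_y$ contract the simplex toward the vertex $\mathbf 1_y$. This map multiplies volume by $r^{m-1}$. It multiplies the Dirichlet density by $r^{(\alpha-1)(m-1)}((R_r\mathbf w)_y/w_y)^{\alpha-1}$. For any set $E$ of rows with $w_y\ge1-r$, the ratio $(R_r\mathbf w)_y/w_y$ lies in $[1,2]$, and so

$$\tfrac12r^{\alpha(m-1)}\,\mathbb P(E)\le\mathbb P(R_rE)\le2^\alpha r^{\alpha(m-1)}\,\mathbb P(E).\tag{15}$$

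Take $r=1-\rho$. A row with entropy at most $rh$ and $y$-th entry at least $m^{-\gamma}$ equals $R_r\mathbf w$ for some $\mathbf w$ with $w_y\ge\rho$. Concavity of entropy gives $H(\mathbf w)\le h$. By (a), such rows, over all $y$, have probability at least $F(rh)/2$. Summing Eq. 15 over $y$ proves (b).

*Proof of (c).* Put $\beta=m^{-1+4\gamma}$. Fix two outputs $y,y'$ and condition on all other entries. This fixes $b=w_y+w_{y'}$. The ratio $w_y/b$ has the law $\mathrm{Beta}(\alpha,\alpha)$, and the entropy is a constant plus $bH_b(w_y/b)$.

If both entries exceed $\beta$, this last term is at least $(2\ln2)\beta$. With conditional probability at least $c'm^{-\alpha}$, we instead have $w_y/b\le1/m$, and the term is at most $(L+1)/m$. The entropy is then lower by at least $\beta$. A union bound over pairs gives

$$\mathbb P\{p_2>\beta,\ H\le h\}\le cm^{\alpha+2}F(h-\beta)\le cm^{\alpha+2}F\big((1-\beta/L)h\big).$$

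Apply (b) with $\rho=\beta/L$.

*Proof of (d).* Call a row *peaked* if $p\ge m^{-\gamma}$ and $p_2\le m^{-1+4\gamma}$. Its *peak* is the position of its largest entry. A peaked row has $H\ge(1-p)(1-4\gamma)L$. Convexity on $[m^{-\gamma},1]$ gives $\ln(1/p)\le2\gamma L(1-p)\le H/2$.

Contract the row toward its peak. The concave function $r\mapsto H(R_r\mathbf w)$ has derivative $H+\ln p\ge H/2$ at $r=1$. Therefore $H(R_{1-2\rho}\mathbf w)\le(1-\rho)H(\mathbf w)$. By (a), (c), and symmetry, the peaked rows with $H\le h$ and a specified peak have probability at least $F(h)/(2m)$. Eq. 15 proves (d). □

*Proof of Theorem IV.1.* Choose $0<\delta<\epsilon\alpha\tau^2/4$, and choose $\gamma$ as in the lemma. Define $h_1$ by $KF(h_1)=m^2$. Eq. 14 with $a=\alpha\tau^2+2\delta$ shows that $h_1\le h_c-\delta/L$.

W.h.p., at least $m^2/2$ rows have entropy at most $h_1$. Given the shapes, these rows are independent with uniform mean. The expected $\chi^2$-divergence of their average from the uniform *pmf* is thus at most $2/m$. Using these rows with equal weights, and applying Markov's inequality, gives w.h.p.

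$$C\ge L-h_1-L/m.\tag{16}$$

If $h_1\le1/L$, then $|\mathcal X^*|\ge e^C\ge me^{-2/L}$ and we are done. Assume $h_1>1/L$.

Apply Lemma IV.2(b) with $\rho=cL/m$ and $c$ large. W.h.p., no row has entropy below $h_0\triangleq h_1-cL^2/m$. Since $C=H(\mathbf v^*)-\sum_xu_x^*H(\mathbf w_x)$, Eq. 16 gives

$$\big(L-H(\mathbf v^*)\big)+\sum_xu_x^*\big(H(\mathbf w_x)-h_0\big)\le cL^2/m,$$

and every term on the left is nonnegative. Let $h_2\triangleq h_1+m^{-1+3\gamma}\le h_c$ and $\mathcal A\triangleq\{x:H(\mathbf w_x)\le h_2\}$. The Markov and Pinsker inequalities yield

$$\mathbf u^*(\mathcal X\setminus\mathcal A)\le cL^2m^{-3\gamma},\qquad\Big|\mathbf v^*(B)-\frac{|B|}m\Big|\le\frac{cL}{\sqrt m}\quad\text{for all }B\subseteq\mathcal Y.\tag{17}$$

We have $1-h_1/h_2\le Lm^{-1+3\gamma}$, so Lemma IV.2(d) gives $\mathbb E|\mathcal A|\le\exp(cLm^{3\gamma})$. W.h.p., $|\mathcal A|$ satisfies a bound of the same form. By parts (a) and (c), w.h.p. every row in $\mathcal A$ is peaked.

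Condition on the shapes and peaks. The remaining entries of each row are still uniformly permuted. Put $b\triangleq\lceil m^{1-\gamma}\rceil$. For a set $B$ of $b$ outputs, call $x\in\mathcal A$ *heavy for $B$* if its peak is outside $B$ and

$$\mathbf w_x(B)>\big(1-\tfrac12m^{-\gamma}\big)\,b/m.$$

When the peak is outside $B$, the mass $\mathbf w_x(B)$ is a sum of $b$ draws without replacement from $[0,m^{-1+4\gamma}]$. Its mean is at most $(1-\frac34m^{-\gamma})b/m$. By Hoeffding's inequality, $x$ is heavy with probability at most $\exp(-m^{1-11\gamma}/8)$.

With $j\triangleq\lceil m^{12\gamma}\rceil$, the probability that some $B$ has $j$ heavy rows is at most

$$2^m\big(|\mathcal A|\exp(-m^{1-11\gamma}/8)\big)^j\to0.$$

So w.h.p., for every $B$, the peaks of the heavy rows lie in a set $B'$ of fewer than $j$ outputs. By Eq. 17, the total $\mathbf u^*$-weight of these rows is at most $m^\gamma\mathbf v^*(B')\le cLm^{\gamma-1/2}$.

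Suppose that $|\mathcal X^*|\le m-b$. Then some set $B$ of $b$ outputs avoids the peak of every row in $\mathcal X^*\cap\mathcal A$. Split the support into heavy rows, other rows of $\mathcal A$, and rows outside $\mathcal A$. This gives

$$\mathbf v^*(B)\le\frac bm-\frac12m^{-2\gamma}+cLm^{\gamma-1/2}+cL^2m^{-3\gamma}.$$

Since $\gamma\le1/30$, this contradicts Eq. 17 for large $m$. Hence $m-b<|\mathcal X^*|\le m$ w.h.p. □

## V. Results for Channel Sampling

Fix a channel from the ensemble and a set of retained inputs that contains $\mathcal X^*$. Alice probes each retained input $\lceil n_xN\rceil$ times, where $\mathbf n$ is a positive *pmf* on that set. Let $\hat C$ be the capacity of the empirical channel on the retained inputs.

The true rows are positive and $\mathbf u^*$ is unique, so Danskin's theorem [15] shows that capacity is differentiable at the true law. Up to a constant in each row, its gradient is $u^*_x\ln(w_{y|x}/v_y^*)$. By the delta method, as $N\to\infty$, the error $\sqrt N(\hat C-C)$ is asymptotically normal with variance

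$$\Sigma(\mathbf n)=\sum_{x\in\mathcal X^*}\frac{(u_x^*)^2V_x}{n_x},\qquad V_x\triangleq\operatorname{Var}_{Y\sim\mathbf w_x}\Big[\ln\frac{w_{Y|x}}{v^*_Y}\Big].\tag{18}$$

The number of probes this estimator needs for a given small error is proportional to $\Sigma$. We compare equal probing of all inputs ($\Sigma_{\rm all}$), equal probing of the support ($\Sigma_{\rm supp}$), and the best allocation ($\Sigma_{\min}$). The last two are benchmarks that assume knowledge of the channel, and we make no claim that a particular elimination rule attains them.

Eq. 18 gives $\Sigma_{\rm all}/\Sigma_{\rm supp}=K/|\mathcal X^*|$ exactly. Above the threshold, this is asymptotic to the factor $K/m$ proposed in [1]. Below it, the gain is larger.

**Corollary V.1** *Gain from Selective Probing.* *Under the hypotheses of Theorem III.1, with $\nu\triangleq\psi'(\alpha+1)$,*

$$\Sigma_{\rm all}\sim2\nu K/s,\qquad\Sigma_{\rm supp}\to2\nu,\qquad\Sigma_{\min}\to\nu.$$

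*The allocation $\mathbf n=\mathbf u^*$ attains the last limit.*

*Proof.* The proof of Theorem III.1 shows that w.h.p. every row in $\mathcal X^*$ is regular, and that $\|\ln(m\mathbf v^*)\|_\infty\to0$. Hence $V_x\to\nu$ uniformly on $\mathcal X^*$. The first two limits follow from Theorem III.1(a) and (b). The Cauchy–Schwarz inequality gives $\Sigma_{\min}=(\sum_xu_x^*\sqrt{V_x})^2\to\nu$. Finally, $\Sigma(\mathbf u^*)=\sum_xu_x^*V_x\to\nu$. □

For square channels, $s=\sqrt{m\ln m}/(\alpha\tau)$. Rows uniform on the simplex have $\alpha=1$ and $\tau^2=\pi^2/3-3$, so $s\approx1.86\sqrt{m\ln m}$. The value $\alpha=0.75$ used in [1] gives $s\approx1.99\sqrt{m\ln m}$. In both cases, perfect elimination saves a factor of about $\frac12\sqrt{m/\ln m}$. Probing in proportion to $\mathbf u^*$ saves a further factor of two.

Theorem III.1(c) also describes the last stage of elimination. A rule that keeps the inputs with $D(\mathbf w_x\|\mathbf v^*)\ge C-\Delta$ retains about $se^{\alpha s\Delta}$ of them when $\Delta$ is of order $1/s$. Its margin must therefore reach that order before the retained set becomes comparable to the support.

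## VI. Conclusions and Future Work

For Dirichlet channels with a large output alphabet and $K\ge m$, the bound of $m$ supporting inputs is asymptotically attained only when $K$ is nearly exponential in $m$. Below the threshold, the support has order $\sqrt{m\ln K}$, its rescaled weights are exponentially distributed, and selective probing gains much more than $K/m$.

We have not treated $K=O(\sqrt m)$ or the critical window $\ln K\sim\ln K_c$. Above the threshold we proved $|\mathcal X^*|\sim m$, and whether equality holds w.h.p. remains open. Our results are asymptotic. The threshold calculation neglects relative terms of order $\ln\ln m/\ln m$, so Eq. 1 should not be read as a prediction for small alphabets, including the case $m=4$ in [1]. Future work could supply these corrections and treat a Dirichlet parameter that varies with $m$.
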